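\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Forgetting Time of Noisy Contracting Systems\\ in Riemannian Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contracting system forgets its initial condition exponentially fast. If its metric is constant, it does so at the same rate under additive Gaussian noise. For state-dependent metrics, existing contraction results either leave a residual distance between trajectories or assume more than contraction of the noise-free system. We determine, to leading order in the exponent, the worst-case time after which the law of a noisy trajectory no longer depends on its starting point. We assume that the noise is nondegenerate and that the metric has a uniform condition number $\kappa>1$. In discrete time, with $n$ states, contraction factor $\rho$ and $\kappa$ measured relative to the noise covariance, this time is $\exp[(c(\kappa)+o(1))\,n/(1-\rho)]$ as $n\to\infty$ and $\rho\to1$, for an explicit function $c$. In continuous time, with contraction rate $\lambda$, one-sided Lipschitz constant $L$ and noise ellipticity ratio $\chi$, it is $\lambda^{-1}(e^2\sqrt\kappa)^{(1+o(1))\chi nL/\lambda}$ as $n\to\infty$ and $L/\lambda\to\infty$. The upper bounds involve no derivative of the metric. The smooth systems which attain them also disprove the mean square bounds stated by Pham and Slotine for general Riemannian metrics.
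\end{abstract}

\section{Introduction}

Contraction theory deduces from a differential inequality that all trajectories of a nonlinear system approach one another~\cite{LS}. Observers, entrainment and synchronization all rely on the resulting loss of memory of the initial condition. For a constant metric, the effect of noise is well understood. Independent noisy trajectories stay within a sharp mean square distance~\cite{PTS}, and their laws obey a similar bound~\cite{BS}. If the noise is additive, two trajectories driven by the same noise converge at the noise-free rate, and hence so do their laws (see e.g.~\cite{Mon}).

Many systems, however, contract only in a \emph{state-dependent} metric. Mean square bounds for this case are given in~\cite{DCH,TCS}, with constants that depend on derivatives of the metric. Pham and Slotine~\cite{PS} stated that the constant-metric bounds hold unchanged in every Riemannian metric. Bounds of this kind do not say whether the initial condition is forgotten, since two trajectories can stay at a bounded distance while remaining in different wells.

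Recently, Koo, Lee and Shim~\cite{KLS} and Wu~\cite{Wu} obtained convergence without a residual in Finsler and Riemannian distances. Their conditions involve the noise and second derivatives of the metric, and do not follow from contraction of the noise-free system. General coupling methods~\cite{Eb,EGZ} give forgetting times exponential in $LR^2$, where $L$ bounds the Euclidean expansion rate and $R$ is the size of the region that the trajectories visit. With the radius $R^2\asymp\kappa nL/\lambda^2$ found below for isotropic noise, this exponent would be quadratic in $L/\lambda$ and linear in the condition number $\kappa$ of the metric.

Here, we find how much forgetting the contraction of the noise-free system guarantees, when the noise is nondegenerate and the metric is uniformly bounded above and below. In continuous time a one-sided Lipschitz bound is also required. The worst-case forgetting time is exponential in the dimension. We compute its exponent, leading constant included, in the limit of many states and slow contraction. In continuous time this exponent is linear in $L/\lambda$ and logarithmic in $\kappa$. The upper bounds take from~\cite{PS} the idea of following a geodesic under both the flow and the noise. We use it to find the most probable way for the noise to shorten the geodesic. The lower bounds exploit the drift that fast fluctuations induce on a slow variable, a classical effect~\cite{Kh,Ka}.

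Section~\ref{sec:d} treats stochastic difference equations and section~\ref{sec:c} treats It\^o equations. Each gives an upper bound, followed by an example which attains it. Section~\ref{sec:end} concludes.

\section{Discrete stochastic forgetting}\label{sec:d}

We write $|\cdot|$ for the Euclidean norm and $d_t$ for the geodesic distance of the metric at time $t$. The law at time $t$ of the trajectory started from $a$ at time $t_0$ is $P_{t_0,t}(a)$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$ is the total variation distance. Throughout,
\[
\kappa>1,\qquad K=\sqrt\kappa,\qquad s=\sqrt{\kappa-1}.
\]
The letter $C$ denotes constants that depend only on $\kappa$ (and on $\chi$ in section~\ref{sec:c}).

We begin with a form of Harris' theorem, valid in discrete and in continuous time. The proof is that of Hairer and Mattingly~\cite{HM}.

\begin{prop}[and definition]\label{p:harris}
Fix a unit of length $\ell>0$. The \emph{forgetting time} of a Markov process is the smallest $\tau$ such that, for all $t\ge t_0$ and all $a,b$,
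\begin{equation}\label{e:def}
\|P_{t_0,t}(a)-P_{t_0,t}(b)\|\le\big(2+d_{t_0}(a,b)/\ell\big)\,e^{-(t-t_0)/\tau}.
\end{equation}
Assume that there are $T>0$, $R\ge2\ell$ and $q\in(0,1]$ such that, for all $t,a,b$:
\begin{itemize}
\item[(i)] every coupling $(a',b')$ of $P_{t,t+T}(a)$ and $P_{t,t+T}(b)$ satisfies $\E\,d_{t+T}(a',b')\le(d_t(a,b)+R)/4$;
\item[(ii)] if $d_t(a,b)\le R$, then $\|P_{t,t+T}(a)-P_{t,t+T}(b)\|\le1-q$.
\end{itemize}
Then $\tau\le4T/q$.
\end{prop}

\paragraph{Proof} Let $\Delta_t(a,b)=\mathbf 1_{a\ne b}\,(1+q\,d_t(a,b)/R)$ and use a maximal coupling. Let $a\neq b$ and $d=d_t(a,b)$. If $d\le R$, then $\E\Delta_{t+T}\le1-q+q/2$. If $d>R$, then
\[
\E\Delta_{t+T}\le1+\frac{qd}{2R}\le\frac{1+q/2}{1+q}\,\Delta_t .
\]
In both cases $\E\Delta_{t+T}\le(1-q/4)\Delta_t$. Iterate, and recall that the total variation distance does not increase with time. The left side of~\eqref{e:def} is then at most $e^{1/4}(1+d_{t_0}(a,b)/R)\,e^{-q(t-t_0)/4T}$. $\Box$

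\medskip
In the other direction, the definition gives
\begin{equation}\label{e:low}
\|P_{0,t}(a)-P_{0,t}(b)\|\ge\tfrac12\quad\Longrightarrow\quad\tau\ge\frac{t}{\log(4+2d_0(a,b)/\ell)} .
\end{equation}

The next proposition bounds the probability that one step of noise has a favorable effect on the length of a geodesic. The noise can help in two ways: by a shift $\theta\sqrt n$ along the geodesic, and by being smaller than usual by a factor $\varrho$. Set
\[
j(\varrho)=\tfrac12(\varrho^2-1)-\log\varrho\ \ge0 .
\]

\begin{prop}\label{p:geo}
Let $\sigma$ be an $n\times n$ matrix and $M$ a metric with $I\preceq\sigma^\top M(\cdot)\sigma\preceq\kappa I$, with distance $d$. Let $w\sim\mathcal N(0,I)$, $\theta\ge0$ and $0<\varrho\le1$. If $d(p,o)\le r$ and $r\ge\sqrt n\,(\theta+1/s)$, then
\[
\Pb\Big[d(p+\sigma w,o)\le r+\sqrt n\,(s\varrho-\theta)\Big]\ge\frac14\exp\Big[-n\Big(\frac{\theta^2}2+j(\varrho)\Big)-(\theta+1)\sqrt n\Big].
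\]
\end{prop}

\paragraph{Proof} The hypothesis on $M$ gives $|u-u'|\le d(p+\sigma u,p+\sigma u')\le K|u-u'|$. Let $l=\sqrt n\,(\theta+\varrho/s)\le r$. A minimizing geodesic from $p$ to $o$ contains a point $p+\sigma u$ within distance $l$ of $p$ and within distance $r-l$ of $o$. Hence $|u|\le l$ and
\[
d(p+\sigma w,o)\le r-l+K|w-u| .
\]
Write $u=|u|e$ with $|e|=1$, and split $u=u_1+u_2$ with $u_1=(\theta\sqrt n/l)u$. Both parts are nonnegative multiples of $e$, with $|u_1|\le\theta\sqrt n$ and $|u_2|\le\varrho\sqrt n/s$. Let $A=\{g:|g|^2\le n,\ e\cdot g\ge0\}$. If $w\in u_1+\varrho A$, then
\[
|w-u|^2\le|u_2|^2+\varrho^2n\le\varrho^2nK^2/s^2 .
\]
Since $K^2=1+s^2$, it follows that $K|w-u|-l\le\sqrt n\,(s\varrho-\theta)$.

It remains to estimate the probability of this event. With $G\sim\mathcal N(0,I)$, a change of variables gives
\[
\Pb[w\in u_1+\varrho A]=\varrho^n\,\Pb[G\in A]\ \E\Big[e^{-|u_1|^2/2-\varrho u_1\cdot G+(1-\varrho^2)|G|^2/2}\ \Big|\ G\in A\Big].
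\]
The median of $|G|^2$ is at most $n$, so $\Pb[G\in A]\ge1/4$. Given $G\in A$, the mean of $(e\cdot G)^2$ is at most $1$ by symmetry, and the mean of $n-|G|^2$ is at most $2\E(n-|G|^2)^+\le\sqrt{2n}$. Jensen's inequality now gives the result. $\Box$

\medskip
The exponent in the theorem comes from the best balance between these two effects. For $\theta>0$, let
\begin{equation}\label{e:v}
v(\theta)=\min_{0<\varrho\le1}\Big[s\varrho+\frac{j(\varrho)}\theta\Big]-\frac\theta2 .
\end{equation}
This function decreases continuously and strictly from $v(0^+)=s$ to $-\infty$. Let $\theta_*$ be its zero and put $c(\kappa)=\int_0^{\theta_*}v(\theta)\,d\theta$. The minimizer in~\eqref{e:v} is $\varrho=e^{-u}$, where $s\theta=2\sinh u$. Substituting,
\begin{equation}\label{e:c}
c(\kappa)=\int_0^\infty\Big[e^{-u}+\frac u{\sinh u}-\frac{2\sinh u}{\kappa-1}\Big]^+\cosh u\;du .
\end{equation}
In particular, $c(\kappa)\sim\kappa-1$ as $\kappa\to1$, and $c(\kappa)\sim\frac18\log^2\kappa$ as $\kappa\to\infty$.

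\begin{theorem}\label{t:d}
Let $n\ge2$, $1/2\le\rho<1$, $\eps=1-\rho$ and $\ell=1$. Consider in $\R^n$ the system
\begin{equation}\label{e:sysd}
a_{k+1}=f(a_k,k)+\sigma(a_k,k)\,w_{k+1},
\end{equation}
where $\sigma$ is a measurable $n\times n$ matrix function and the $w_k\sim\mathcal N(0,I)$ are independent. Consider the following hypotheses on a sequence of Riemannian metrics $M_k$:
\begin{description}
\item[(Hd1)] $d_{k+1}(f(a,k),f(b,k))\le\rho\,d_k(a,b)$ for all $a,b,k$;
\item[(Hd2)] $I\preceq\sigma(a,k)^\top M_{k+1}(b)\,\sigma(a,k)\preceq\kappa I$ for all $a,b,k$.
\end{description}
Every system which satisfies them has a forgetting time with
\begin{equation}\label{e:upd}
\log\tau\le\frac n\eps\Big(c(\kappa)+C\,(n^{-1/4}+\eps)\Big).
\end{equation}
Conversely, there is a smooth autonomous system with $\sigma=I$ which satisfies them in a smooth time-independent metric, and for which
\begin{equation}\label{e:lowd}
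\log\tau\ge\frac n\eps\Big(c(\kappa)-C\,(n^{-1/2}+\eps)\Big).
\end{equation}
\end{theorem}

\paragraph{Proof of~\eqref{e:upd}} We apply Proposition~\ref{p:harris} with $R=8K\sqrt n/\eps$, taking the initial time to be $0$. At each step, the distance from $a_k$ to the noise-free trajectory from $a_0$ is multiplied by at most $\rho$ and then increased by at most $K|w_{k+1}|$. Its mean is thus at most $R/8$. By the triangle inequality, (i) holds for every integer $T\ge2/\eps$.

For (ii), we define a deterministic sequence of radii $r_k=\sqrt n\,\nu_k/\eps$, starting from $\nu_0=4K$, so that $2r_0=R$. Let $\vartheta$ be the inverse function of $v$ on $[0,s)$, extended by $0$ on $[s,\infty)$. It is nonincreasing and $\int_0^\infty\vartheta=c(\kappa)$. Put $\eta=\theta_*n^{-1/4}$ and
\[
\theta_k=\max(\vartheta(\nu_k),\eta),\qquad \nu_{k+1}=\rho\nu_k+\eps(s\varrho_k-\theta_k),\qquad J_k=\tfrac12\theta_k^2+j(\varrho_k),
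\]
where $\varrho_k$ is the minimizer in~\eqref{e:v} for $\theta_k$. Stop at the first index $N$ with $r_N\le2\sqrt n\,(\theta_*+1/s)$. For $k<N$ one has $\theta_k\le\theta_*$ and $\rho r_k\ge\sqrt n\,(\theta_*+1/s)$, and hence $\nu_{k+1}>0$. Since $\nu_k\ge v(\theta_k)$,
\[
\nu_k-\nu_{k+1}\ge\eps\big(v(\theta_k)-s\varrho_k+\theta_k\big)=\eps J_k/\theta_k\ge\eps\eta/2 .
\]
Therefore $N\le8K/(\eps\eta)$. As $\vartheta$ is nonincreasing, one also has
\begin{equation}\label{e:sumJ}
\eps\sum_{k<N}J_k\le\sum_{k<N}\theta_k(\nu_k-\nu_{k+1})\le\int_0^{4K}\max(\vartheta(\nu),\eta)\,d\nu\le c(\kappa)+4K\eta .
\end{equation}

Suppose that $k<N$ and $d_k(a_k,b_k)\le2r_k$. Let $o$ be the midpoint of a minimizing geodesic between $f(a_k,k)$ and $f(b_k,k)$. Apply Proposition~\ref{p:geo} at each end, with $r=\rho r_k$. Each of $a_{k+1}$ and $b_{k+1}$ lies within distance $r_{k+1}$ of $o$ with probability at least
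\[
q_k=\tfrac14\exp\big[-nJ_k-(\theta_*+1)\sqrt n\,\big].
\]
Couple the two steps so that the less likely of these two events implies the other. Then $d_{k+1}(a_{k+1},b_{k+1})\le2r_{k+1}$ with probability at least $q_k$. Starting from $d_0(a_0,b_0)\le R$, we thus obtain $d_N(a_N,b_N)\le C\sqrt n$ with probability at least $\prod_{k<N}q_k$.

On this event, one more step can make the trajectories equal. Use linear coordinates in which $\sigma(a_N,N)=I$. By (Hd1) and (Hd2), the means of $a_{N+1}$ and $b_{N+1}$ are at Euclidean distance at most $C\sqrt n$, and the singular values of $\sigma(b_N,N)$ lie in $[1/K,K]$. The ball of radius $\sqrt n$ around the first mean carries at least half of the first law. On this ball the second density is at least $e^{-Cn}$ times the first. A maximal coupling thus succeeds with probability at least $e^{-Cn}/2$.

By~\eqref{e:sumJ} and the bound on $N$, condition (ii) holds for $T=N+1+\lceil2/\eps\rceil$ with
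\[
\log(1/q)\le n\,c(\kappa)/\eps+C\,(n^{3/4}/\eps+n).
\]
Since $\log(4T)\le Cn^{1/4}/\eps$, Proposition~\ref{p:harris} gives~\eqref{e:upd}. $\Box$

\paragraph{Example [Proof of~\eqref{e:lowd}]} Write $a=(x,y)\in\R\times\R^m$ with $m=n-1$. Let $g(y)=s(|y|-2)^+$, and let $z_0(x,y)$ be the median of the three numbers
\[
x-g(y),\qquad Kx,\qquad x+g(y).
\]
Each is a $K$-Lipschitz function of $(x,y)$, hence so is $z_0$. Let $z$ be the convolution of $z_0$ with a smooth radial probability density supported in the unit ball. Then $z$ is smooth and odd in $x$, it equals $x$ for $|y|\le1$, and
\[
|\nabla z|\le K,\qquad z\ge\min(x+g(y),Kx)-K .
\]
Choose a smooth $\omega:\R^m\to[1,K]$ with $\omega(0)=1$ and $\omega(y)=K$ for $|y|\ge1$. Define
\[
f(x,y)=(\rho\,z(x,y),\,0),\qquad M(x,y)=\omega(y)^2I,\qquad\sigma=I .
\]
Hypothesis (Hd2) is clear. Since $M=I$ on the image of $f$, the differential of $f$ has norm $\rho|\nabla z|/\omega\le\rho$ in the metric $M$. This gives (Hd1).

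Start from $(x_0,0)$ with $x_0=s\sqrt m/\eps$. For $k\ge1$ the noise is $w_k=(\xi_k,y_k)$. Put $Y_k=\min(|y_k|,\sqrt m)$, $Y_0=0$ and $x_*=s\sqrt m/(K-1)$. If $x_k\ge x_*$, or if $k=0$, then $z(x_k,y_k)\ge x_k+sY_k-3K$. Define the linear recursion
\[
\zeta_0=x_0,\qquad\zeta_{k+1}=\rho(\zeta_k+sY_k-3K)+\xi_{k+1}.
\]
By induction, $x_k\ge\zeta_k$ whenever $\zeta_1,\dots,\zeta_{k-1}\ge x_*$. Solving the recursion gives, for $k\geq 1$,
\begin{equation}\label{e:zeta}
\zeta_k\ge S_k-s\sqrt m-\frac{3K}\eps,\qquad S_k=\sum_{0\le i<k}\rho^i(\xi_{k-i}+sY_{k-i})+\sum_{i\ge k}\rho^is\sqrt m .
\end{equation}

The Chernoff bound for $|y_1|^2$ reads $\Pb[|y_1|\le\varrho\sqrt m]\le e^{-mj(\varrho)}$ for $0<\varrho\le1$. Hence, for $\theta>0$,
\[
\E\,e^{-\theta\sqrt m(\xi_1+sY_1)}\le e^{m\theta^2/2}\Big(e^{-\theta sm}+\theta sm\int_0^1e^{-m(\theta s\varrho+j(\varrho))}d\varrho\Big)\le(1+\theta sm)\,e^{-m\theta v(\theta)} .
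\]
The last expression also bounds $e^{-\theta sm}$, because $v\le s$. Apply this to each term of $S_k$, with $\theta=\theta_*\rho^i$. The inequality $\log(1+u)\le\sqrt u$ and the monotonicity of $v$ give
\[
\sum_{i\ge0}\log(1+\theta_*\rho^ism)\le\frac{C\sqrt m}\eps,\qquad
\sum_{i\ge0}\theta_*\rho^i\,v(\theta_*\rho^i)\ge\frac\rho\eps\int_0^{\theta_*}v=\frac{\rho\,c(\kappa)}\eps .
\]
Markov's inequality for $e^{-\theta_*\sqrt mS_k}$ and~\eqref{e:zeta} now yield, for all $k\ge1$,
\[
\Pb[\zeta_k<x_*]\le q_*:=\exp\big[-n\,c(\kappa)/\eps+C(\sqrt n/\eps+n)\big].
\]
Thus $x_k>0$ with probability at least $1-kq_*$. By symmetry, the trajectory from $(-x_0,0)$ has $x_k<0$ with the same probability.

If $q_*\le1/8$, apply~\eqref{e:low} at $k=\lfloor1/(4q_*)\rfloor$. This gives $\tau\ge1/(8q_*\log(4+4x_0))$, and~\eqref{e:lowd} follows. If $q_*>1/8$, the right side of~\eqref{e:lowd} is negative once $C$ is enlarged. The linear system $f(a)=\rho a$ with $M=I$, for which $\tau\ge1/\log(1/\rho)\ge1$, then suffices. $\Box$

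\paragraph{Remark 2.1 [On the hypotheses]} Hypothesis (Hd1) follows from the usual condition on the generalized Jacobian with rate $\mu=\rho^2$ (Proposition~1 of~\cite{PS}). If $\sigma$ is a constant multiple of $I$, then (Hd2) holds after multiplying the metrics by a constant, with $\kappa$ the ratio of their uniform upper and lower bounds. In that case~\eqref{e:upd} does not depend on the noise intensity. The example can be rescaled to any given intensity.

\paragraph{Remark 2.2 [The mean square bound]} For the example, Theorem~1 of~\cite{PS} would give $\E\,d^2(a_k,b_k)\le2\kappa n/(1-\rho^2)+4\rho^{2k}x_0^2$. At $k=\lceil\eps^{-2}\rceil$ this is $O(1/\eps)$. Now fix a large $n$ and let $\eps\to0$. Then $kq_*\to0$. The lower bound in~\eqref{e:zeta} has mean at least $(s\E Y_1-3K)/\eps-s\sqrt m$, where $s\E Y_1>3K$, and variance $O(1/\eps)$. So $\E\,d^2(a_k,b_k)$ is at least of order $1/\eps^2$, and that theorem is false as stated. The gap lies in the proof of Proposition~2 of~\cite{PS}, where the energy of the perturbed curve is computed with the metric evaluated along the unperturbed geodesic.

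\section{Continuous stochastic forgetting}\label{sec:c}

The bound~\eqref{e:upd} diverges as the time step of a discretization tends to zero, so continuous time needs a separate argument. Consider in $\R^n$ the It\^o equation
\begin{equation}\label{e:sysc}
da=f(a,t)\,dt+\sigma(a,t)\,dW,
\end{equation}
where $f$, the $n\times n$ matrix $\sigma$ and the metric $M(a,t)$ are smooth. We use three hypotheses, each for all $a,b,t$:
\begin{description}
\item[(Hc1)] $I\preceq M\preceq\kappa I$, and $f$ is contracting in $M$ with rate $\lambda>0$, that is,
\[
\dot M+M\frac{\partial f}{\partial a}+\frac{\partial f}{\partial a}^{\!\top}M\preceq-2\lambda M ,
\]
where $\dot M$ is the derivative along the noise-free flow;
\item[(Hc2)] $I\preceq\sigma\sigma^\top\preceq\chi I$;
\item[(Hc3)] $(a-b)\cdot(f(a,t)-f(b,t))+\frac12\|\sigma(a,t)-\sigma(b,t)\|_F^2\le L|a-b|^2$, with $\|\cdot\|_F$ the Frobenius norm.
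\end{description}
The lower bounds in (Hc1) and (Hc2) are normalized by scaling the metric and the state. Hypothesis (Hc3) is the usual one-sided Lipschitz condition, which ensures that solutions exist for all time.

\begin{theorem}\label{t:c}
Let $n\ge2$, $\kappa>1$, $\chi\ge1$, $L\ge\lambda$ and $\ell=\lambda^{-1/2}$. Every system which satisfies (Hc1)--(Hc3) has a forgetting time with
\begin{equation}\label{e:upc}
\log(\lambda\tau)\le\frac{\chi nL}\lambda\Big(2+\frac12\log\kappa+C\Big(\frac1{\sqrt n}+\frac\lambda L\Big)\Big).
\end{equation}
Conversely, there is a smooth, globally Lipschitz, autonomous system with constant $\sigma$ which satisfies (Hc1)--(Hc3) in a flat time-independent metric, and for which
\begin{equation}\label{e:lowc}
\log(\lambda\tau)\ge\frac{\chi nL}\lambda\Big(2+\frac12\log\kappa-C\Big(\frac1{\sqrt n}+\frac\lambda L\Big)\Big).
\end{equation}
\end{theorem}

The change of variables $(a,t)\mapsto(\sqrt L\,a,Lt)$ preserves $\kappa$, $\chi$, $L/\lambda$ and $\lambda\tau$. In the proofs we therefore take $L=1$ and $\lambda\le1$, and we set
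\[
V=\sqrt{2\chi n}.
\]
We attach to a noisy trajectory a differentiable companion curve $p(t)$. It\^o's formula is applied only to $|a-p|$, and the metric only to companions. This is why no derivative of $M$ enters the bound. For companions we use the standard robustness estimate for contracting systems~\cite{LS}: if $|\dot p-f(p,t)|\le w$ and $|\dot{\tilde p}-f(\tilde p,t)|\le\tilde w$, then, in the sense of upper derivatives,
\begin{equation}\label{e:rob}
\tfrac d{dt}\,d_t(p,\tilde p)\le-\lambda\,d_t(p,\tilde p)+K(w+\tilde w).
\end{equation}
The following proposition plays the role of Proposition~\ref{p:geo}.

\begin{prop}\label{p:tube}
Assume (Hc2) and (Hc3) with $L=1$. Let $u$ be a deterministic, continuous, piecewise $C^1$ function on $[t_0,t_1]$, and let $|a(t_0)-p(t_0)|\le r$ with $V/2\le r\le V/2+1$. Assume one of the following:
\begin{itemize}
\item[(a)] $u\ge0$, and $p$ is a deterministic curve with $|\dot p-f(p,t)|\le u$;
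\item[(b)] $u\le0$, and $\dot p=f(p,t)+|u|\,(a-p)/\max(|a-p|,V/2)$.
\end{itemize}
Then, with $\alpha=V+2+u$,
\[
\Pb\big[|a(t_1)-p(t_1)|\le r+1\big]\ge\exp\Big[-\frac{|\alpha(t_1)|}2-\int_{t_0}^{t_1}\Big(\frac{\alpha^2}2+\frac{|\dot\alpha|}2+\pi^2\chi^2\Big)dt\Big].
\]
\end{prop}

\paragraph{Proof} Let $D=|a-p|$ and $e=(a-p)/D$, with $e$ a fixed unit vector when $D=0$. Define $Z(t_0)=0$ and $dZ=\alpha\,dt+e\cdot\sigma\,dW$. In both cases, while $V/2\le D\le V/2+2$, It\^o's formula gives
\[
dD\le\Big(D+\frac{\chi n}{2D}+u\Big)dt+e\cdot\sigma\,dW\le dZ .
\]
If $|Z|<1/2$ throughout $[t_0,t_1]$, then $D$ cannot cross the interval from $r$ to $r+1$. It is thus enough to bound the probability of this event.

Let $F(z,t)=e^{-\alpha(t)z}\cos^{2\chi}(\pi z)$ for $|z|\le1/2$, and let $g=-2\chi\pi\tan(\pi z)$. Then
\[
\partial_z\log F=g-\alpha,\qquad\partial_z^2\log F=-2\chi\pi^2-g^2/(2\chi).
\]
Since $1\le|\sigma^\top e|^2\le\chi$, the drift of $F(Z,t)$ divided by $F$ is at least
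\[
-\frac{|\dot\alpha|}2+\alpha(g-\alpha)+\frac{(g-\alpha)^2}2-\pi^2\chi^2-\frac{g^2}4
=-\frac{|\dot\alpha|}2-\frac{\alpha^2}2-\pi^2\chi^2+\frac{g^2}4 .
\]
Hence $F(Z,t)\exp\int_{t_0}^t(\alpha^2/2+|\dot\alpha|/2+\pi^2\chi^2)$, stopped when $|Z|=1/2$, is a bounded submartingale. It starts at $1$ and vanishes if it is stopped. Since $F\le e^{|\alpha|/2}$, taking the expectation at $t_1$ gives the result. $\Box$

\paragraph{Proof of~\eqref{e:upc}} We apply Proposition~\ref{p:harris} with $R=16KV/\lambda$, taking the initial time to be $0$. For (i), use the companion $\dot p=f(p,t)+2(a-p)$ with $p(0)=a(0)$. It\^o's formula gives $\frac d{dt}\E|a-p|^2\le-2\E|a-p|^2+\chi n$, so $\E|a-p|\le V/2$. By~\eqref{e:rob}, the mean distance from $a(t)$ to the noise-free trajectory is at most $KV/\lambda+KV/2\le R/8$. So (i) holds for every $T\ge2/\lambda$.

For (ii), let $d_0(a(0),b(0))\le R$, and start companions $p$ and $\tilde p$ at $a(0)$ and $b(0)$. We bring them together in three phases. In each phase, $t$ is counted from the beginning of that phase.

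\emph{Phase 1: the companions follow the trajectories.} For a time $T_1=\lambda^{-1}\log n$, use case (b) with $u=-V(1-e^{\lambda(t-T_1)})$. By~\eqref{e:rob}, for every realization of the noises, the final distance between the companions is at most
\[
\frac Rn+2KV\int_0^\infty e^{-\lambda t}(1-e^{-\lambda t})\,dt=\frac{KV}\lambda\Big(1+\frac{16}n\Big).
\]

\emph{Phase 2: the companions follow the flow.} For a time $T_2=\lambda^{-1}\log(K(1+16/n))$, take $u=0$. The distance falls to at most $V/\lambda$.

\emph{Phase 3: the companions lead the trajectories.} Join them by a minimizing geodesic, and transport this curve by the noise-free flow. For a time $T_3=\lambda^{-1}\log2$, let each companion slide towards the other along the transported curve, at speed $u=V(e^{\lambda t}-1)$ in the metric $M$. Once they meet, they follow the flow. As $M\succeq I$, this falls under case (a). Until they meet, the length $l$ of the arc between them satisfies $\dot l\le-\lambda l-2u$. Since $2\int_0^{T_3}e^{\lambda t}u\,dt=V/\lambda$, they meet by the end of the phase.

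Apply Proposition~\ref{p:tube} to each trajectory during phase~1, with $r=V/2$. Couple the two so that the less likely success implies the other. Given the states at the end of phase~1, the companions are deterministic during phases 2 and~3. Apply the proposition to these two phases together, with $r=V/2+1$, and couple in the same way. The main term in the total exponent is
\[
\frac12\int(V+u)^2dt\le\frac{V^2}{4\lambda}+\frac{V^2T_2}2+\frac{3V^2}{4\lambda}\le\frac{\chi n}\lambda\,(2+\log K)+\frac C\lambda .
\]
The other terms add up to at most $C\sqrt n/\lambda$, because $\int(V+u)\,dt\le CV/\lambda$, $\int|\dot u|\,dt\le2V$ and $T_1+T_2+T_3\le C\lambda^{-1}\log n$. When both stages succeed, $|a-b|\le V+4$ at the end of phase~3.

To finish, we use Wang's log-Harnack inequality (Theorem~1.1(1) of~\cite{Wa}). Under (Hc3) with $L=1$ and $\sigma\sigma^\top\succeq I$, it states that the relative entropy $H$ of $P_{t,t+1}(a)$ with respect to $P_{t,t+1}(b)$ is at most $|a-b|^2/(1-e^{-2})$. By the Bretagnolle--Huber inequality~\cite{BH}, the total variation distance between these laws is at most $1-e^{-H}/2$. So one more unit of time makes the trajectories equal with probability at least $e^{-Cn}$.

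Condition (ii) therefore holds for $T=T_1+T_2+T_3+2/\lambda$ with
\[
\log(1/q)\le\frac{\chi n}\lambda\,(2+\log K)+C\Big(\frac{\sqrt n}\lambda+n\Big).
\]
Since $\lambda T\le C\log n$, Proposition~\ref{p:harris} gives~\eqref{e:upc}. $\Box$

\paragraph{Example [Proof of~\eqref{e:lowc}]} Write again $a=(x,y)\in\R\times\R^m$. We build a system which is linear in other coordinates, and in which the fluctuations of $y$ push $x$ away from $0$ at a speed close to $V$.

\emph{The push.} Let $\hat h$ be the convolution of $(\sqrt m-\frac12-||\eta|-\sqrt m|)^+$, $\eta\in\R^m$, with a smooth radial probability density supported in the ball of radius $1/4$. It is radial and $1$-Lipschitz, with compact support that avoids the origin. Let $h=(1-1/n)\sqrt{2\chi}\,\hat h$. For $G\sim\mathcal N(0,I_m)$ one has $\E||G|-\sqrt m|\le\sqrt2$. Hence
\begin{equation}\label{e:h}
0\le h\le(1-\tfrac1n)V,\qquad|\nabla h|^2\le2\chi(1-\tfrac1n),\qquad\bar h:=\E h(G)\ge V-C .
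\end{equation}
The function $\Gamma(\eta)=\int_0^1h(r\eta)\,dr/r$ is smooth, is constant near infinity, and satisfies $\eta\cdot\nabla\Gamma=h$. Let $\psi(z)=\tanh(z/V)$, so that $V\psi'+\psi^2=1$.

\emph{The restoring force.} Choose $K'\in(1,K)$ with $\log K'\ge\log K-1/n$, and put $X=V/(2\lambda)$. Let $\varphi_0$ be the continuous odd function with slope $\lambda$ on $[0,X]$, slope $0$ on $[X,X(1+\log K')]$, and slope $\lambda$ beyond. It reaches the value $V$ at $x_1=X(2+\log K')$, and
\begin{equation}\label{e:area}
2\int_0^{x_1}(V-\varphi_0)=VX\,(2+\log K')=\frac{\chi n}\lambda\,(2+\log K').
\end{equation}
Let $\varphi$ be the convolution of $\varphi_0$ with a smooth even probability density of small support, so that $0\le\varphi'\le\lambda$. Define
\[
\Theta(z)=\exp\int_0^{|z|}\frac{\lambda-\varphi'}\varphi .
\]
The integrand is nonnegative and vanishes near $0$ and near $\infty$. As the support shrinks, $\Theta(\infty)\to K'$. Fix the support so that $\Theta(\infty)<K$ and $|\varphi-\varphi_0|\le1$. The function $\Phi=\varphi\Theta/\lambda$ satisfies $\Phi'=\Theta$.

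\emph{The system.} Let $\Lambda$ be a large parameter and $\eta=\sqrt{2\Lambda/\chi}\,y$. The $O(\cdot)$ terms below refer to $\Lambda\to\infty$ with all other parameters fixed, and are uniform in space. For large $\Lambda$, the relation
\[
x=z-\Lambda^{-1}\psi(z)\Gamma(\eta)
\]
defines a smooth global change of coordinates $(z,y)\leftrightarrow(x,y)$, with
\[
z=x+O(\Lambda^{-1}),\qquad\partial_xz=1+O(\Lambda^{-1}),\qquad\partial_yz=O(\Lambda^{-1/2}).
\]
Let $f=(f_1,-\Lambda y)$ be the system $\dot z=-\varphi(z)$, $\dot y=-\Lambda y$ written in the coordinates $(x,y)$. Explicitly,
\[
f_1=-\varphi(z)+\psi(z)h(\eta)+\Lambda^{-1}\varphi(z)\psi'(z)\Gamma(\eta).
\]
It is smooth and globally Lipschitz. We add the noise in the coordinates $(x,y)$, with $\sigma=\mathrm{diag}(1,\sqrt\chi\,I_m)$, so that (Hc2) holds.

In the coordinates $(\Phi(z),y)$ the noise-free system reads $\dot\Phi=-\lambda\Phi$, $\dot y=-\Lambda y$. It is therefore contracting with rate $\lambda$ in the flat metric $\gamma^2(\Theta(z)^2dz^2+|dy|^2)$, for any constant $\gamma>0$. Choose $\gamma>1$ with $\gamma\Theta(\infty)<K$. Since $\nabla z$ tends uniformly to the first basis vector, (Hc1) holds for large $\Lambda$.

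For (Hc3), take any $(\delta x,\delta y)$. Completing the square in $\delta y$ gives
\begin{align*}
\partial_xf_1\,\delta x^2+\delta x\,\partial_yf_1\cdot\delta y-\Lambda|\delta y|^2
&\le\Big(\partial_xf_1+\frac{|\partial_yf_1|^2}{4\Lambda}\Big)\delta x^2\\
&=\Big(-\varphi'+\psi'h+\frac{\psi^2|\nabla h|^2}{2\chi}+O(\Lambda^{-1})\Big)\delta x^2 .
\end{align*}
By~\eqref{e:h} and $V\psi'+\psi^2=1$, the last bracket is at most $1-1/n+O(\Lambda^{-1})$. So (Hc3) holds with $L=1$ for large $\Lambda$.

\emph{Averaging.} Start from $(x_0,0)$, and let $\bar x$ solve
\[
d\bar x=-U'(\bar x)\,dt+dW_1,\qquad\bar x(0)=x_0,\qquad U(x)=\int_0^x(\varphi-\bar h\psi),
\]
where $W_1$ is the noise which drives $x$. The process $\eta(t)$ is an Ornstein--Uhlenbeck process with rate $\Lambda$ and invariant law $\mathcal N(0,I_m)$, independent of $\bar x$. As $h$ is bounded and Lipschitz,
\[
\E\big[(h(\eta(t))-\bar h)(h(\eta(t'))-\bar h)\big]=O(e^{-\Lambda|t-t'|}).
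\]
Hence $\int_0^t\psi(\bar x)(h(\eta)-\bar h)\,dt'$ has second moment $O(t/\Lambda)$. Moreover $f_1=-\varphi(x)+\psi(x)h(\eta)+O(\Lambda^{-1})$, and $\varphi$ and $\psi$ are Lipschitz. Gronwall's lemma then gives, for every fixed $t$,
\begin{equation}\label{e:avg}
\E|x(t)-\bar x(t)|\to0\qquad\text{as }\Lambda\to\infty .
\end{equation}

\emph{The double well.} Use~\eqref{e:h}, \eqref{e:area}, the identity $\int_0^\infty(1-\psi)=V\log2$, and the bound $U'\le V+2$ on $[x_1,x_1+1]$. They give
\begin{equation}\label{e:well}
\max_{[x_1,x_1+1]}2U\le-B,\qquad B:=\frac{\chi n}\lambda\,(2+\log K)-C\Big(\frac{\sqrt n}\lambda+n\Big).
\end{equation}
Take $x_0=x_1+1$. Let $\omega$ be smooth and nonincreasing, equal to $1$ below $x_1$ and to $0$ above $x_0$, with $|\omega'|\le2$. The function $F(x)=\int_x^\infty\omega\,e^{2U}$ is nonnegative, vanishes at $x_0$, and satisfies
\[
\tfrac12F''-U'F'=-\tfrac12\omega'e^{2U}\le e^{-B}.
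\]
Also $F(0)\ge e^{-2V}$, because $x_1\ge1$ and $U(x)\ge-V|x|$. By Dynkin's formula, $\bar x$ reaches $0$ by time $t$ with probability at most $t\,e^{2V-B}$.

Put $t_*=e^{B-2V}/8$. By~\eqref{e:avg}, we can fix $\Lambda$ so large that $\Pb[x(t_*)\le0]\le1/4$. The system is symmetric under $x\mapsto-x$. So at time $t_*$, the laws started from $(x_0,0)$ and $(-x_0,0)$ are at total variation distance at least $1/2$. By~\eqref{e:low}, $\tau\ge t_*/\log(4+4K\sqrt\lambda\,x_0)$, which gives~\eqref{e:lowc}. $\Box$

\paragraph{Remark 3.1 [Nearly constant metrics]} Take $\sigma=I$. If $\kappa=1$, the metric is the identity and the forgetting time is at most of order $1/\lambda$, for all $n$ and $L$. For every fixed $\kappa>1$, Theorem~\ref{t:c} gives systems with $\lambda\tau\ge e^{2nL/\lambda}$ once $n$ and $L/\lambda$ are large. The exponent is thus discontinuous at $\kappa=1$, whereas the discrete exponent $c(\kappa)$ tends to $0$.

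\paragraph{Remark 3.2 [Hypothesis (Hc3) cannot be dropped]} For any $n\ge2$, repeat the example with $\varphi(z)=\lambda z$ and $x_1=\bar h/\lambda$, where $\bar h>0$ does not depend on $\lambda$. For small $\lambda$, inequality~\eqref{e:well} holds with $B=\bar h^2/\lambda-Cn$. So even in the plane, the worst-case value of $\lambda\tau$ grows exponentially with $L/\lambda$. Hypotheses (Hc1) and (Hc2) alone give no bound.

\paragraph{Remark 3.3 [The mean square bound]} The example with $\chi=1$ satisfies all the hypotheses of Theorem~2 of~\cite{PS}. For two independent trajectories started at the origin, that theorem would give $2\E\,x(t)^2\le\kappa n/\lambda$ for all $t$ and all large $\Lambda$. By~\eqref{e:avg} and Fatou's lemma, the same bound would hold for the invariant law of $\bar x$, whose density is proportional to $e^{-2U}$. Fix a large $n$ and let $\lambda\to0$. By~\eqref{e:well} and $U(x)\ge-V|x|$, the mass of the interval $|x|\le n/(4V\lambda)$ tends to $0$. The second moment is thus at least of order $\lambda^{-2}$, and that theorem is also false as stated.

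\section{Conclusion}\label{sec:end}

Under nondegenerate Gaussian noise, contraction in a uniformly conditioned Riemannian metric implies exponential forgetting in law. The rate involves no derivative of the metric, although in continuous time it must involve a further quantity such as the one-sided Lipschitz constant. The forgetting time can be exponential in the dimension, even when the metric is close to the identity. We have found the exact exponent in the limit of many states and slow contraction, in both discrete and continuous time. The exact constants in a fixed dimension remain open, and degenerate noise is not covered by these results.

\end{document}
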